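# One Marginal Cost Is the Limit for Linear and Semidefinite Formulations of Group Fair Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Panda, Sharma, Louis and Nimbhorkar study matchings of items to platforms that reach a utility threshold at minimum convex cost. They bound the error of a flow linear program by $\Delta$, the difference between the largest and the smallest marginal cost. We show that this bound is optimal for small linear and semidefinite programs whose constraints do not depend on the cost functions. For every fixed $\varepsilon>0$, error $(1-\varepsilon)\Delta$ requires size $2^{\Omega(|E|)}$ in the worst case, where $E$ is the edge set.

The hard costs are almost linear. There are two disjoint groups, every platform pays $x^2$ for load $x$, and one group has a price of $0$ or $Q$ per item. Here $\Delta\le Q+4$, yet error $Q-2$ requires size $2^{|E|/Q^{O(1)}}$. Without the $x^2$ terms, a polynomial-size linear program is exact. We prove a similar bound for relaxations of a cost budget when all costs equal $x^2$. We also give a counterexample to the original rounding analysis, and a different rounding that attains error $\Delta$ for laminar groups.

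## 1 Introduction

Convex costs are a way to encourage balanced representation without imposing quotas. In the model of Panda et al. [1], a platform pays a convex function of its load and of the number of items it receives from each group. The goal is a cheapest matching whose utility reaches a threshold. For disjoint or laminar groups, [1] rounds a flow linear program (LP) and bounds the loss by the spread of the marginal costs.

This loss can be large, and there is a natural reason to hope for less. With linear costs and small integer utilities, dynamic programming gives an exact LP. A cost such as $x^2$ is locally close to linear, since its marginal cost changes by only $2$ per item. One might therefore expect a stronger relaxation whose error depends on this curvature rather than on $\Delta$. Lower bounds for matching polytopes do not exclude this. They rely on hard degree constraints, whereas here an extra item on a platform is cheap.

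*We show that no relaxation of subexponential size with cost-independent constraints achieves this. It cannot even improve the coefficient of $\Delta$.*

**Our Contributions:**

- **A sharp threshold.** Error $(1-\varepsilon)\Delta$ requires exponential size, even for semidefinite programs (SDPs), two disjoint groups, and curvature negligible compared with $\Delta$. No complexity assumption is used.
- **Purely quadratic costs.** Suppose every cost is $x^2$, as in the experiments of [1]. Small relaxations of a cost budget must then lose $\Omega(\Delta)$ on some instances with three disjoint groups.
- **Tolerance to overloads.** Exact-weight bipartite matching with weights below $q$ has no small SDP relaxation, even if the weight and the degrees on one side may be violated by $q-2$ in total.
- **A matching upper bound.** The rounding lemma of [1] is false as stated. We recover error $\Delta$ by a different rounding.

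## 2 Our Problem and Results

**Convex Cost Matching with Utilities (CCMU).** We are given a bipartite graph $G=(I,P,E)$ of items and platforms, groups $I_1,\dots,I_\tau$ covering $I$, edge utilities $u$, and a threshold $\ell$. A *matching* $M$ uses at most one edge per item. It is *feasible* if $u(M)\ge\ell$. Suppose platform $p$ receives $\sigma_p$ items, of which $\nu_p^j$ belong to $I_j$. For convex functions $F=(f_p,f_p^j)$, the cost is

$$C_F(M)=\sum_{p\in P}\Big(f_p(\sigma_p)+\sum_j f_p^j(\nu_p^j)\Big).$$

Let $OPT(F)$ be the least cost of a feasible matching, and write $\nabla f(k)=f(k)-f(k-1)$. A *marginal cost* of an edge $(i,p)$ is any number

$$\nabla f_p(\sigma)+\sum_{j:\,i\in I_j}\nabla f_p^j(\nu_j),\qquad 1\le\sigma\le|N(p)|,\quad 1\le \nu_j\le|N(p)\cap I_j|.$$

Let $\Delta$ be the largest marginal cost of any edge minus the smallest. For disjoint groups, this is the bound derived in the proof of [1, Lemma 4.6]. The statement of [1, Theorem 2.2] uses a local version, which we evaluate at the counts of a matching $M$:

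$$\Delta(M)=\max_{p,j}\big[\nabla f_p(\sigma_p)+\nabla f_p^j(\nu_p^j)\big]-\min_{p,j}\big[\nabla f_p(\sigma_p)+\nabla f_p^j(\nu_p^j)\big].$$

For zero counts, the functions are understood to be defined and convex at $-1$ as well.

**Definition 2.1** (following [2]). Fix the graph, groups, utilities and threshold, and a family $\mathcal F$ of costs. A *formulation of size $s$* consists of:

1. a set $\mathcal K$ described by $s$ linear inequalities or by one $s\times s$ semidefinite constraint, together with linear equations;
2. a point $\mathbf x_M\in\mathcal K$ for each feasible matching $M$;
3. an affine function $L_F$ for each $F\in\mathcal F$, with $L_F(\mathbf x_M)=C_F(M)$ for all feasible $M$.

Its *error* on $F$ is $OPT(F)-\inf_{\mathcal K}L_F$. A *lift of size $s$* of a convex set expresses it as an affine image of such a set $\mathcal K$.

The LP of [1] is a formulation. So is any strengthening of it by valid inequalities or lift-and-project steps chosen independently of $F$.

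### 2.1 Results

Throughout, $c$ is a sufficiently large absolute constant.

**Theorem 2.2.** *For all integers $Q\ge3$ and $t\ge c$, there is a connected instance with $t\le|E|\le tQ^c$, two disjoint groups and positive integer utilities at most $|E|$, together with a family $\mathcal F$ of costs, such that:*

1. *every $F\in\mathcal F$ has $f_p(x)=x^2$, $f_p^1(x)\in\{0,Qx\}$, $f_p^2=0$ and $\Delta\le Q+4$;*
2. *every formulation with error at most $Q-2$ on all of $\mathcal F$ has size at least $2^t$.*

Taking $Q+4\ge6/\varepsilon$ shows that error $(1-\varepsilon)\Delta$ requires size $2^{\Omega_\varepsilon(|E|)}$. One variable per matching gives an exact formulation of size $2^{|E|}$, so the order of the exponent is optimal. Taking $t=Q^c$ instead shows that polynomial-size formulations have error $|E|^{\Omega(1)}$, although all second differences of the costs are at most $2$.

Alternatively, one could put the costs into the constraints and maximize utility. Let $\mathcal P_K\subseteq\mathbb R^E$ be the convex hull of the matchings of cost at most $K$.

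**Theorem 2.3.** *For all integers $q\ge9$ and $t\ge c$, there are a graph with $|E|\le tq^c$, three disjoint groups and a budget $K$ with the following property. When all cost functions equal $x^2$, every lift of a convex set between $\mathcal P_K$ and $\mathcal P_{K+2q-3}$ has size at least $2^t$. Here $\Delta\le4q+4$, and $\Delta(M)\le2q+8$ whenever $M$ places all items.*

The same construction gives a statement about ordinary matchings. In a weighted bipartite multigraph, an *assignment* $M$ picks one edge at each left vertex. Let $r(M)$ be its weight. Its *overload* is $\mathrm{ov}(M)=\sum_p\max(\deg_M(p)-1,0)$, summed over the right vertices.

**Theorem 2.4.** *For all integers $q\ge9$ and $t\ge c$, there are a bipartite multigraph with at most $tq^c$ edges, weights in $\{0,\dots,q-1\}$, and an integer $R$ with the following property. Suppose a convex set contains all perfect matchings of weight $R$ and lies in the convex hull of the assignments with $|r(M)-R|+\mathrm{ov}(M)\le q-2$. Then every lift of it has size at least $2^t$.*

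Finally, the threshold in Theorem 2.2 is attained.

**Theorem 2.5.** *For disjoint or laminar groups, CCMU has a polynomial-size linear formulation with error at most $\Delta$ for all convex costs. On a feasible instance, a feasible matching $M$ of cost at most $OPT+\Delta$ can be found in polynomial time. For disjoint groups, its cost is also at most $OPT+\Delta(M)$.*

## 3 Related Work

The hardness result of [1] concerns overlapping groups and does not address the additive guarantee. We know of no earlier lower bound matching that guarantee. Our rounding uses the gasoline argument of Berger, Bonifaci, Grandoni and Schäfer [3] for budgeted matching.

Rothvoss [4] proved that the matching polytope needs LPs of exponential size, and Braun and Pokutta [5] extended this to close approximations. The closest result to ours is by Jia, Svensson and Yuan [6]. They rule out subexponential LPs that describe exactly the bipartite perfect matchings with a given number of red edges. Their inequalities come from vertex labels modulo $2$, and one unit of overload can violate them. We use labels modulo $q$ and confine those on one side to $\{0,1\}$, so that the inequalities survive many overloads.

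For SDPs, Lee, Raghavendra and Steurer [7] derived size bounds from sum-of-squares degree bounds. A recent preprint of OpenAI [8] proves an exponential bound for non-bipartite perfect matching, and we follow its plan. It places cells on an expander, averages inside the cells, and applies a functional of Grigoriev's type [9, 10]. Our Lemma 4.4 is a variant of its product averaging theorem and uses the same kind of weighted Gram potential. That theorem assumes that each local average is close to the uniform mean, which is false for our labels. We need only that the local averages are close to one another, and we give a direct proof.

Pelleriti and Pokutta [11] obtain exponential SDP bounds for several other problems and note that their method does not reach matching. Their knapsack bound concerns exact formulations and necessarily uses superpolynomial weights.

## 4 Lower Bound for Disjoint Groups

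We first build a weighted multigraph and a family of valid inequalities. We then state a rank bound for their slack matrix and deduce Theorem 2.2.

### 4.1 Instance Construction

Fix an integer $q\ge9$ and an offset $h\in\{1,\dots,q-1\}$. There is an absolute constant $\eta\in(0,1]$ such that, for all large $t$, some simple $4$-regular graph $H$ on $t$ vertices has at least $\eta|S|$ edges leaving every set $S$ with $|S|\le t/2$ [12]. Orient $H$ so that all in-degrees and out-degrees are $2$. Put $m=q^{c_0}$ and $n=mt$, where $c_0$ is a large even absolute constant.

**Cells.** Each vertex $v$ of $H$ is a *cell* with $m$ *applicants* (left vertices) and $m$ *posts* (right vertices). An *option* $(i,p,r)$ is an edge of weight $r\in\{0,\dots,q-1\}$ from applicant $i$ to post $p$. We include all options for which $p$ lies in the cell of $i$ or in an out-neighbor of that cell. Every post has $3mq$ options.

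**Configurations.** A *configuration* of cell $v$ consists of:

- an ordering $i_1,\dots,i_m$ of its applicants;
- an ordering $p_1,\dots,p_m$ of its posts;
- weights $r_i\in\{0,\dots,q-1\}$ for its applicants, with sum divisible by $q$.

Let $Y_v$ be the set of configurations, and $Y=\prod_vY_v$. The first $d=2q$ applicants and posts are *terminals*. Split the terminal applicants into two consecutive batches of size $q$, one per outgoing arc. Split the terminal posts likewise, one batch per incoming arc.

Each $y\in Y$ defines a perfect matching $M_y$. Inside a cell, match $i_j$ to $p_j$ for $j>d$. For each arc, match its two batches in order. Applicant $i$ always uses the option of weight $r_i$.

The weight of $M_y$ is one of $0,q,\dots,(n-1)q$. Let $R$ be its most frequent value, and let $Y_0=\{y:r(M_y)=R\}$. Then $|Y_0|\ge|Y|/n$.

**Labelings.** Give one cell the charge $c_v=-h$ and all others the charge $c_v=0$. A *labeling* of cell $v$ gives each applicant a label $a_i\in\mathbb Z_q$ and each post a label $b_p\in\{0,1\}$, subject to

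$$\sum_i a_i+\sum_p b_p\equiv c_v\pmod q.$$

Let $X_v$ be the set of labelings, and $X=\prod_vX_v$. We represent $a_i$ by an integer in $\{-1,\dots,q-2\}$.

Given $x\in X$, call an option $(i,p,r)$ *marked* if $r>a_i+b_p$. Its *mismatch* is $\mu=(a_i+b_p-r)\bmod q\in\{0,\dots,q-1\}$. Since $-q<r-a_i-b_p\le q$,

$$q\cdot\mathbf 1[\text{marked}]=r-a_i-b_p+\mu. \tag{1}$$

Let $w_x(M)$ count the marked options of $M$. Summing labels over all cells, put

$$\theta_x=\frac{R-\sum_ia_i-\sum_pb_p}{q},\qquad g_x(M)=q\,(w_x(M)-\theta_x).$$

**Lemma 4.1.** *Let $x\in X$ and let $M$ be an assignment.*

1. *$g_x(M)\ge-(R-r(M)+\mathrm{ov}(M))$.*
2. *If $R-r(M)+\mathrm{ov}(M)<h$, then $g_x(M)\ge q-h$.*
3. *For $y\in Y_0$, the number $g_x(M_y)$ is the total mismatch of $M_y$.*

*Proof.* Summing (1) over $M$ gives

$$g_x(M)=r(M)-R-\sum_pb_p(\deg_M(p)-1)+\sum_M\mu.$$

Since $b_p\in\{0,1\}$, the sum over posts is at most $\mathrm{ov}(M)$. It vanishes for a perfect matching. This proves parts 1 and 3. Part 2 follows from part 1 and $g_x(M)\equiv-h\pmod q$. ∎

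Define $T(x,y)=g_x(M_y)-1$ on $X\times Y_0$. By the lemma, $0\le T\le nq$. The *psd rank* of $T$ is the least $s$ such that $T(x,y)=\operatorname{tr}(A_xB_y)$ for positive semidefinite $s\times s$ matrices $A_x,B_y$.

**Proposition 4.2.** *If $t$ exceeds an absolute constant, then $T$ has psd rank at least $4^t$.*

**Proof Sketch:** Given $y$, we sample a labeling whose mismatches occur only at terminals. The slack then measures disagreement in an unsatisfiable flow system modulo $q$ on $H$. Averaging over a cell hides the values at its terminals (Lemma 4.3). A small factorization would therefore make the slack close to a sum of squares of low degree (Lemma 4.4). Expansion rules this out (Lemma 4.5).

We use the factorization theorem [2, 13] in the following form. If affine functions $L_x$ are nonnegative on a set $\mathcal K$ of size $s$, and $\mathbf x_y\in\mathcal K$, then the matrix $(L_x(\mathbf x_y))$ has psd rank at most $s+1$. Whenever this matrix is $T$, we get $s\ge2^t$.

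*Proof of Theorem 2.2.* Take $q=Q^2$ and $h=Q$. Make each option a platform, adjacent to its applicant. The applicants form group $I_1$. Arrange the $3mq$ platforms of each post in a line. Between consecutive platforms add a *filler* item adjacent to both. The fillers form group $I_2$. The graph is connected, has at most $9tm^2q$ edges, and all platforms have degree at most $3$.

Let $N$ be the number of items. An applicant's edge to an option of weight $r$ has utility $nq+r$, and filler edges have utility $nq$. Set $\ell=Nnq+R$. The weights used by a matching sum to less than $nq$. Hence $M$ is feasible exactly when it places all items and the applicants' assignment has $r(M)\ge R$.

For $x\in X$, let $F_x$ charge every platform the square of its load, plus $Q$ per group-$1$ item if the platform is marked. Then $\Delta\le Q+4$.

Suppose all items are placed. If $k$ applicants choose a post, its line has $k-1$ more items than platforms. Since $\sigma^2\ge\sigma+2\max(\sigma-1,0)$ for integers $\sigma\ge0$,

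$$\sum_{\text{platforms}}\sigma^2\ge N+2\,\mathrm{ov}(M). \tag{2}$$

So every feasible $M$ satisfies

$$C_{F_x}(M)\ge N+Q\theta_x+2\,\mathrm{ov}(M)+g_x(M)/Q.$$

If $\mathrm{ov}(M)<Q$, then $g_x(M)/Q\ge Q-1$ by Lemma 4.1(2). Otherwise the last two terms sum to at least $\mathrm{ov}(M)\ge Q$ by Lemma 4.1(1). Thus $OPT(F_x)\ge N+Q\theta_x+Q-1$.

For $y\in Y_0$, extend $M_y$ by placing the fillers of each line on its unchosen platforms, one each. This matching is feasible and costs $N+Qw_x(M_y)$. In a formulation with error at most $Q-2$, the affine function $Q(L_{F_x}-N-Q\theta_x)-1$ is nonnegative on $\mathcal K$. Its value at $\mathbf x_{M_y}$ is $T(x,y)$, so the size is at least $2^t$. ∎

### 4.2 Detailed Proof of the Rank Bound

All finite sets carry the uniform probability measure, and $\|\cdot\|_F$ is the Frobenius norm. Put

$$\mathrm e(k)=\exp(2\pi\sqrt{-1}\,k/q),\qquad D=\eta t/50,\qquad\lambda=q^{250/\eta},$$

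so that $\lambda^{2D}=q^{10t}$.

A *state* of cell $v$ gives each of its four arcs $e$ a value $z_{v,e}\in\mathbb Z_q$, with

$$\sum_{e\text{ into }v}z_{v,e}-\sum_{e\text{ out of }v}z_{v,e}=c_v.$$

Let $Z_v$ be the set of states and $Z=\prod_vZ_v$. Then $|Z|=q^{3t}$.

Given a configuration and a state of $v$, sample a labeling as follows. Write each value $k\in\{0,\dots,q-1\}$ as $k$ ones followed by $q-k$ zeros. The outgoing arcs give bits $\xi_1,\dots,\xi_d$, and the incoming arcs give bits $\beta_1,\dots,\beta_d$. For $j>d$, let $\xi_j=\beta_j$ be an independent uniform bit. Set

$$a_{i_j}=r_{i_j}-\xi_j\pmod q,\qquad b_{p_j}=\beta_j.$$

The labels sum to $c_v$ modulo $q$, so the labeling lies in $X_v$.

Do this independently in all cells, for some $y\in Y_0$ and $z\in Z$. Non-terminal edges of $M_y$ have mismatch $0$. A terminal edge has mismatch $(\beta-\xi)\bmod q$, where $\xi$ and $\beta$ are the bits at its ends. By Lemma 4.1(3), every sampled $x$ satisfies

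$$T(x,y)=S(z):=-1+\sum_{e=(u,v)}\Gamma(z_{u,e},z_{v,e}), \tag{3}$$

where $\Gamma$ is a fixed function with $\Gamma(k,k)=0$ for all $k$.

For $z\in Z_v$, define $K_z:L^2(X_v)\to L^2(Y_v)$ by letting $K_zf(y_v)$ be the expectation of $f$ on the sampled labeling.

**Lemma 4.3.** *If $c_0$ is large enough, then $\|K_z\|\le2$ and $\|K_z-K_{z'}\|\le\lambda^{-2}$ for all $z,z'\in Z_v$.*

*Proof.* From each class of $\mathbb Z_q^m$ modulo constant vectors, choose a representative $\kappa$ in which $0$ is a most frequent entry. Its coordinates are indexed by applicants. The functions $\mathrm e(\kappa\cdot a)$ form an orthonormal basis on every set $\{a:\sum a_i=\text{const}\}$. So we can write $f(a,b)=\sum_\kappa f_\kappa(b)\,\mathrm e(\kappa\cdot a)$, with $\|f\|^2=\sum_\kappa\|f_\kappa\|^2$.

Let $\pi$ denote the pair of orderings in a configuration. Then

$$K_zf(\pi,r)=\sum_\kappa\mathrm e(\kappa\cdot r)\;\mathbb E_{b\in\{0,1\}^m}\big[f_\kappa(b)\,k^z_\pi(b)\big],$$

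where, suppressing $\kappa$,

$$k^z_\pi(b)=\prod_{j\le d}2\cdot\mathbf 1[b_{p_j}=\beta_j]\,\mathrm e(-\kappa_{i_j}\xi_j)\;\prod_{j>d}\mathrm e(-\kappa_{i_j}b_{p_j}).$$

By orthogonality in $r$, it suffices to bound the operators for each $\kappa$ separately. Any operator $Kf(\pi)=\mathbb E_b[f(b)k_\pi(b)]$ satisfies

$$\|K\|^4=\|KK^*\|^2\le\mathbb E_{\pi,\pi'}|\langle k_\pi,k_{\pi'}\rangle|^2, \tag{4}$$

because the right side is the squared Hilbert–Schmidt norm of $KK^*$.

Take independent $\pi$ and $\pi'$. For a post $p=p_j$ in $\pi$, write $\kappa(p)=\kappa_{i_j}$, and define $\kappa'(p)$ from $\pi'$ in the same way. The inner product $\langle k^z_\pi,k^{z'}_{\pi'}\rangle$ is a product of one factor per post:

- If $p$ is a terminal in both, the factor has modulus at most $2$.
- If $p$ is a terminal in exactly one, the factor has modulus $1$. It equals $1$ when $\kappa(p)=\kappa'(p)=0$.
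- Otherwise the factor is $(1+\mathrm e(\kappa'(p)-\kappa(p)))/2$. When $\kappa(p)\ne\kappa'(p)$, its squared modulus is at most $\cos^2(\pi/q)\le\gamma:=1-4/q^2$.

Let $J$ count the posts that are terminals in both, and let $U$ count all posts with $\kappa(p)\ne\kappa'(p)$. Since $\gamma^{-2d}\le8$ for $q\ge9$,

$$|\langle k^z_\pi,k^{z'}_{\pi'}\rangle|^2\le4^J\gamma^{U-2d}\le8\cdot4^J\gamma^U.$$

Any $j$ given posts are all terminals in $\pi'$ with probability at most $(d/m)^j$. Hence $\mathbb E\,16^J\le(1+15d/m)^d\le2$. With (4), this gives $\|K_z\|\le2$.

Let $\mathcal B$ be the event that $J>0$, or that some terminal post of $\pi$ or $\pi'$ has $(\kappa(p),\kappa'(p))\ne(0,0)$. Outside $\mathcal B$, the inner product does not depend on the two states. For the kernel $k^z-k^{z'}$, the four resulting terms then cancel. By Cauchy–Schwarz, the right side of (4) for this kernel is at most

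$$128\,\mathbb E[4^J\mathbf 1_{\mathcal B}\gamma^U]\le128\sqrt2\,\big(\mathbb E[\mathbf 1_{\mathcal B}\gamma^U]\big)^{1/2}.$$

We claim that the last expectation is $O(q^2/\sqrt m)$.

If $\kappa$ has at most $\sqrt m$ nonzero entries, a union bound gives $\Pr[\mathcal B]\le d^2/m+4d/\sqrt m$, which suffices.

Otherwise, note that $U$ is distributed as $|\{i:\kappa_i\ne\kappa_{\rho(i)}\}|$ for a uniform permutation $\rho$. Choose $\sqrt m$ applicants with $\kappa_i\ne0$ and reveal their images one at a time. Every nonzero value occurs at most $m/2$ times in $\kappa$. So each step has $\kappa_{\rho(i)}=\kappa_i$ with conditional probability at most $(m/2)/(m-\sqrt m)\le2/3$. Therefore

$$\mathbb E\,\gamma^U\le\big(\tfrac23+\tfrac\gamma3\big)^{\sqrt m}\le\exp(-\sqrt m/q^2)\le q^2/\sqrt m.$$

This proves the claim. Thus $\|K_z-K_{z'}\|^8=O(q^{2-c_0/2})$, which is at most $\lambda^{-16}$ for a large absolute constant $c_0$. ∎

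We next fix a Fourier basis on $Z$. For $\alpha=(\alpha_v)$ with $\alpha_v\in\mathbb Z_q^4$, let $\chi_\alpha(z)=\mathrm e(\sum_v\alpha_v\cdot z_v)$. Let $|\alpha|$ be the number of cells with $\alpha_v\ne0$.

Let $\iota_v$ equal $+1$ on the incoming arcs of $v$ and $-1$ on its outgoing arcs. Adding $k\iota_v$ to $\alpha_v$ multiplies $\chi_\alpha$ by $\mathrm e(kc_v)$. Choose representatives of $\mathbb Z_q^4/\langle\iota_v\rangle$ that include $0$, and call $\alpha$ *reduced* if every $\alpha_v$ is a representative. The reduced characters form an orthonormal basis on $Z$. All sums over $\alpha$ below are over reduced $\alpha$.

**Lemma 4.4.** *Let $A$ map $X$ to positive semidefinite $s\times s$ matrices with $\|A(x)\|_F\le nq$, and let $\bar A(y,z)=\big((\bigotimes_vK_{z_v})A\big)(y)$. There are complex matrices $\Phi_\alpha(y)$ such that $\Phi(y,z)=\sum_\alpha\chi_\alpha(z)\Phi_\alpha(y)$ satisfies $\Phi^*\Phi=\bar A$, and*

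$$\Theta(y):=\sum_\alpha\lambda^{2|\alpha|}\|\Phi_\alpha(y)\|_F^2\quad\text{satisfies}\quad\mathbb E_{y\in Y}\,\Theta(y)\le3^t\,nq\,\sqrt{sq^{3t}}.$$

*Proof.* We use a known inequality of Powers–Størmer type [14]. For positive semidefinite $P$ and $P'$,

$$\|(P-P')^2\|_F\le\|P^2-P'^2\|_F. \tag{5}$$

To see it, let $v$ be a unit eigenvector of $P-P'$ with eigenvalue $\zeta$. Then $|v^*(P^2-P'^2)v|=|\zeta|\,v^*(P+P')v\ge\zeta^2$. Square this and sum over an orthonormal eigenbasis.

Number the cells $1,\dots,t$. Let $V_j(z)$ be the block column with blocks $\lambda^{-|\alpha|}\chi_\alpha(z)\,\mathrm{Id}_s$, one for each reduced $\alpha$ on the first $j$ cells. We construct positive semidefinite matrices $W_j(y_{\le j},x_{>j})$ of order $sq^{3j}$ such that

$$V_j(z)^*\,W_j\,V_j(z)=(K_{z_1}\otimes\dots\otimes K_{z_j})A. \tag{6}$$

Start with $W_0=A$. Given $W_{j-1}$, put $P_z=(K_zW_{j-1})^{1/2}$ for $z\in Z_j$, where $K_z$ acts on the variable $x_j$. Expand $P_z=\sum_\alpha\chi_\alpha(z)\hat P_\alpha$ in the characters of this one cell. Let $\Pi$ be the block row with blocks $\lambda^{|\alpha|}\hat P_\alpha$, and set $W_j=\Pi^*\Pi$. Then $\Pi V_j=P_{z_j}V_{j-1}$, which gives (6).

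We have $\|W_j\|_F=\|\Pi\Pi^*\|_F$. By Parseval's identity,

$$\Pi\Pi^*=\mathbb E_zP_z^2+\frac{\lambda^2-1}{2}\,\mathbb E_{z,z'}(P_z-P_{z'})^2.$$

So (5) gives

$$\|W_j\|_F\le\mathbb E_z\|K_zW_{j-1}\|_F+\frac{\lambda^2}2\,\mathbb E_{z,z'}\|(K_z-K_{z'})W_{j-1}\|_F.$$

Take $L^2$ norms over $(y_{\le j},x_{>j})$ and apply Lemma 4.3 to each matrix entry. The quantity $(\mathbb E\|W_j\|_F^2)^{1/2}$ grows by a factor of at most $3$ per step. Hence $\mathbb E\|W_t\|_F\le3^tnq$.

Finally, set $\Phi=W_t^{1/2}V_t$. Then $\Phi^*\Phi=\bar A$ by (6), and $\Theta=\operatorname{tr}W_t\le\sqrt{sq^{3t}}\,\|W_t\|_F$. ∎

The next lemma is the construction of [9, 10], carried out modulo $q$.

**Lemma 4.5.** *For $D\ge1$, there is a linear functional $\tilde{\mathbb E}$ on functions on $Z$ such that:*

1. *$|\tilde{\mathbb E}f|\le q^{3t}\,\mathbb E|f|$ for all $f$;*
2. *$\tilde{\mathbb E}|f|^2\ge0$ if $f$ is a combination of characters with $|\alpha|\le D$;*
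3. *$\tilde{\mathbb E}S=-1$.*

*Proof.* For $\varphi\in\mathbb Z_q^{V(H)}$ and an arc $e=(u,v)$, put $(\partial\varphi)_e=\varphi_v-\varphi_u$. Write $c(\varphi)=\sum_vc_v\varphi_v$. Call $\varphi$ *small* if it has fewer than $t/3$ nonzero entries. Call a vector on the arcs *sparse* if it has fewer than $\eta t/6$ nonzero entries.

Suppose $\partial\varphi$ is sparse. By expansion, the level sets of $\varphi$ of size at most $t/2$ have total size less than $t/3$. Subtracting the value on the remaining level set makes $\varphi$ small. This small representative is unique, since $H$ is connected.

For sparse $w$, define $\Lambda(w)=\mathrm e(c(\varphi))$ if $w=\partial\varphi$ with $\varphi$ small. Define $\Lambda(w)=0$ if $w$ is not in the image of $\partial$. If $w$ and $w+\partial\psi$ are sparse and $\psi$ is small, then

$$\Lambda(w+\partial\psi)=\mathrm e(c(\psi))\,\Lambda(w). \tag{7}$$

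Indeed, either both sides vanish, or $w=\partial\varphi$ and $w+\partial\psi=\partial\varphi'$ with $\varphi,\varphi'$ small. In the second case $\varphi+\psi-\varphi'$ is constant and has fewer than $t$ nonzero entries, so it is zero.

For an arc $e=(u,v)$, put $\bar\alpha_e=\alpha_{u,e}+\alpha_{v,e}$. If $|\alpha|\le2D$, then $\bar\alpha$ is sparse, because $8D<\eta t/6$. For reduced $\alpha$, define $\tilde{\mathbb E}\chi_\alpha=\Lambda(\bar\alpha)$ if $|\alpha|\le2D$, and $\tilde{\mathbb E}\chi_\alpha=0$ otherwise. Part 1 follows, since each of the $q^{3t}$ Fourier coefficients of $f$ has modulus at most $\mathbb E|f|$.

Adding $(\psi_v\iota_v)_v$ to $\alpha$ adds $\partial\psi$ to $\bar\alpha$ and multiplies $\chi_\alpha$ by $\mathrm e(c(\psi))$. Reducing $\alpha$ changes only cells in its support, and $2D<t/3$. So by (7), $\tilde{\mathbb E}\chi_\alpha=\Lambda(\bar\alpha)$ holds for every $\alpha$ with $|\alpha|\le2D$, reduced or not.

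For part 2, group the indices with $|\alpha|\le D$ by the class of $\bar\alpha$ modulo the image of $\partial$. The matrix $\tilde{\mathbb E}[\chi_\alpha\overline{\chi_{\alpha'}}]=\Lambda(\bar\alpha-\bar\alpha')$ vanishes between different classes. Within a class, fix $\alpha_0$ and write $\bar\alpha-\bar\alpha_0=\partial\varphi_\alpha$ with $\varphi_\alpha$ small. By (7), the entries are $\mathrm e(c(\varphi_\alpha))\,\overline{\mathrm e(c(\varphi_{\alpha'}))}$. Every block is therefore positive semidefinite.

For part 3, expand $\Gamma(j,j')=\sum_{k,k'}\hat\Gamma(k,k')\,\mathrm e(kj+k'j')$. The term of (3) for arc $e$ is mapped to

$$\sum_{l\in\mathbb Z_q}\Lambda(l\mathbf 1_e)\sum_{k+k'=l}\hat\Gamma(k,k').$$

The inner sums are the Fourier coefficients of $j\mapsto\Gamma(j,j)=0$. Since $\tilde{\mathbb E}1=1$, we get $\tilde{\mathbb E}S=-1$. ∎

*Proof of Proposition 4.2.* Take a factorization $T(x,y)=\operatorname{tr}(A_xB_y)$ of least order $s$. The matrix $\mathbb E_{y\in Y_0}B_y$ is invertible, since otherwise we could restrict to its range. After a change of basis it is the identity. Then

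$$\|A_x\|_F\le\operatorname{tr}A_x=\mathbb E_{y\in Y_0}T(x,y)\le nq,$$

so Lemma 4.4 applies. By $|Y_0|\ge|Y|/n$ and Markov's inequality, some $y\in Y_0$ satisfies both

$$\operatorname{tr}B_y\le3s\qquad\text{and}\qquad\Theta(y)\le3n\cdot3^tnq\sqrt{sq^{3t}}.$$

Put $\Psi(z)=\Phi(y,z)B_y^{1/2}$. By (3), $\|\Psi(z)\|_F^2=\operatorname{tr}(\bar A(y,z)B_y)=S(z)$. Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ collects the characters with $|\alpha|\le D$. By Parseval's identity,

$$\mathbb E\|\Psi_0\|_F^2\le\mathbb E\|\Psi\|_F^2\le nq,\qquad\mathbb E\|\Psi_1\|_F^2\le3s\,\lambda^{-2D}\,\Theta(y).$$

Lemma 4.5 gives $\tilde{\mathbb E}\|\Psi_0\|_F^2\ge0$ and $\tilde{\mathbb E}S=-1$. With part 1 of that lemma and Cauchy–Schwarz,

$$1\le q^{3t}\,\mathbb E\Big|\|\Psi_0\|_F^2-\|\Psi\|_F^2\Big|\le2q^{3t}\sqrt{nq\;\mathbb E\|\Psi_1\|_F^2}.$$

Square this, and use $\lambda^{2D}=q^{10t}$ and $3^t\le q^{t/2}$. We obtain

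$$s^{3/2}\ge\frac{q^{2t}}{36\,n^3q^2}.$$

Since $n=tq^{c_0}$, the right side is at least $q^t\ge9^t$ once $t$ exceeds an absolute constant. Hence $s\ge4^t$. ∎

## 5 Lower Bounds for Quadratic Costs and Overloaded Matchings

In this section we take $h=q-1$. By Lemma 4.1(2), every assignment satisfies

$$R-r(M)+\mathrm{ov}(M)\le q-2\quad\Longrightarrow\quad g_x(M)\ge1. \tag{8}$$

*Proof of Theorem 2.3.* Use the platforms, applicants and fillers from the proof of Theorem 2.2. To each platform of weight $r$, attach $q-r$ new items of group $1$ and $r$ new items of group $3$, each adjacent only to that platform.

A platform now has at most $q+3$ neighbors, and at most $q+1$ from one group. Hence $\Delta\le4q+4$. If all items are placed, loads lie in $[q,q+3]$ and group counts lie in $[0,q+1]$. Hence $\Delta(M)\le2q+8$.

Suppose all items are placed. A platform of weight $r$ holding $k\in\{0,1\}$ applicants and $l$ fillers costs

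$$(q+k+l)^2+(q-r+k)^2+l^2+r^2.$$

The totals of $k$ and of $l$ over all platforms are fixed. So the total cost is a constant plus $\sum(k+l)^2+\sum l^2-2r(M)$. The extensions of the matchings $M_y$, $y\in Y_0$, therefore all have the same cost, which we call $K$. By (2) and $l^2\ge l$,

$$C(M)\ge K+2\big(R-r(M)+\mathrm{ov}(M)\big).$$

If $C(M)\le K+2q-3$, then (8) gives $g_x(M)\ge1$.

Now consider $g_x-1$ plus a large multiple of the number of unplaced items. This is an affine function on $\mathbb R^E$. It is nonnegative on $\mathcal P_{K+2q-3}$, and it equals $T(x,y)$ at $M_y\in\mathcal P_K$. The factorization theorem and Proposition 4.2 finish the proof. ∎

*Proof of Theorem 2.4.* Take the multigraph of options. By (8), the affine function $g_x-1$ is nonnegative on the given convex set. That set contains $M_y$ for every $y\in Y_0$, and there the function equals $T(x,y)$. We conclude as before. ∎

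## 6 A Matching Upper Bound for Laminar Groups

Lemma 4.5 of [1] asserts that an optimum of the flow LP has at most two fractional paths. The fractional arcs of a vertex do form a single cycle, but that cycle can be long.

**Example 6.1.** Index items and platforms by $\mathbb Z_n$, with $n\ge4$ even, and group the items by parity. Item $j$ has utility $2$ at platform $j$ and utility $3$ at platform $j+1$. Every platform pays $x^2$. Platform $j+1$ also pays $1$ per item from the group of $j$. Let $\ell=2n+1$.

In the LP, load $\sigma$ costs at least $2\sigma-1$, with equality only at $\sigma=1$. So the cost is at least the utility minus $n$. It follows that the unique optimum has all loads equal to $1$ and sends a $1/n$ fraction of every item $j$ to platform $j+1$. All $2n$ edges are fractional.

Of the two integral flows obtained by rounding along this cycle, one is infeasible and the other costs $2n$. However, moving a single item shows $OPT\le n+3$, and $\Delta=3$.

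The remedy is to use only part of the cycle.

*Proof of Theorem 2.5.* We use the network of [1], described as follows. Form a tree rooted at the sink, whose children are the platforms. Below each platform, place copies of the groups meeting its neighborhood, nested by inclusion. A node with cost function $f$ is joined to its parent by a *bundle* of unit-capacity arcs of costs $\nabla f(1),\nabla f(2),\dots$, one arc per item that can reach it. The source has a unit arc to each item. Each edge $(i,p)$ gives a unit arc from $i$ to the copy at $p$ of the smallest group containing $i$.

Include the constants $f(0)$ in the cost of a flow. By convexity, a bundle with $\nu$ used arcs costs at least $f(\nu)$, with equality when its first $\nu$ arcs are used.

Let $\mathcal Q_k$ be the polytope of flows of value $k$, for $k=0,\dots,|I|$. Our formulation is the convex hull of the sets $\mathcal Q_k\cap\{u\ge\ell\}$, which has polynomial size [15]. Let $LP\le OPT$ be its value, attained at a vertex $x^*$ of one of these sets. It suffices to round $x^*$ to a feasible matching of cost at most $LP+\Delta$.

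If $x^*$ is integral, we are done. Otherwise it lies on an edge of $\mathcal Q_k$ whose integral endpoints satisfy $u(x_0)<\ell<u(x_1)$. The endpoints differ on one simple cycle, which we traverse in the direction of $x_1-x_0$.

The cycle alternates between *moves* and possibly empty paths in the tree. Move $j$ deletes an item arc entering a tree node $A_j$ and adds an item arc entering a tree node $B_j$. It either reassigns one item or, passing through the source, replaces one item by another. Let $u_j$ be its change in utility. Let $w_j$ be the signed cost of the following tree path, from $B_j$ to $A_{j+1}$.

Put $\rho=\sum w_j/\sum u_j$. Then

$$LP=\mathrm{cost}(x_0)+\rho\,(\ell-u(x_0)),$$

and $\rho\ge0$, since otherwise $x_1$ would be cheaper than $x^*$.

The numbers $w_j-\rho u_j$ sum to zero. Renumber the moves cyclically, starting just after a maximum partial sum, so that all partial sums are at most zero. Let $J$ be the first index with $\sum_{j\le J}u_j\ge\ell-u(x_0)$. Apply moves $1,\dots,J$ and the first $J-1$ tree paths to $x_0$, and call the result $x'$. Its item arcs form a feasible matching $M$, and

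$$\mathrm{cost}(x')=\mathrm{cost}(x_0)+\sum_{j<J}w_j\le\mathrm{cost}(x_0)+\rho\sum_{j<J}u_j\le LP.$$

The vector $x'$ conserves flow except for one extra unit arriving at $B_J$ and one missing unit at $A_1$. Let $\mathcal A$ and $\mathcal B$ be the sets of bundles on the paths from $A_1$ and from $B_J$ to the sink. The true count $\nu$ of $M$ in a bundle exceeds the count in $x'$ by $\mathbf 1_{\mathcal B}-\mathbf 1_{\mathcal A}$. Therefore

$$C_F(M)-LP\le\sum_{\mathcal B\setminus\mathcal A}\nabla f(\nu)-\sum_{\mathcal A\setminus\mathcal B}\nabla f(\nu+1).$$

Add $\sum_{\mathcal A\cap\mathcal B}\nabla f(\nu)$ to both sums. The first becomes a marginal cost of the last edge added, and the second becomes a marginal cost of the first edge deleted. Their difference is at most $\Delta$. For disjoint groups it is also at most $\Delta(M)$, because $\nabla f(\nu+1)\ge\nabla f(\nu)$. All steps take polynomial time. ∎

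## 7 Limitations and Future Work

Our lower bounds concern the size of relaxations and are not NP-hardness results. The hard instances have polynomially bounded data, so they can be solved in randomized polynomial time through exact matching [16]. The bounds do not cover relaxations whose constraints depend on both the costs and the utilities.

The constant $c$ is large, and we have not optimized it. The exact trade-off between curvature, error and size remains open. We also do not know whether Theorem 2.2 holds with a single group.
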